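\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\fb}{\beta^{\mathrm{fb}}}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\length}{length}

\title{A Beardwood--Halton--Hammersley law for the optimal visiting
of moving targets with mixing trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controlled agent has to visit $N$ slower targets that move on the flat torus of dimension $d\ge2$. The targets are independent copies of a stationary, absolutely regular process, whose phase-space law varies continuously in space and whose sharp turns do not concentrate anywhere. We prove that the minimum visiting time, divided by $N^{1-1/d}$, converges almost surely to a positive constant. This constant depends on the motion of the targets only through the joint law of position and velocity at one instant. The same holds for the hybrid relaxation in which a target can be discarded at a price proportional to its distance, and the relaxed constants converge to the exact one as the price grows. We also find the limit for an agent who sees only the past of the targets. It is larger by a factor of at most $e^{1/d}$, and it is strictly larger if the agent is isotropic and the targets are slow enough.
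\end{abstract}

\section{Introduction}

This paper concerns an agent who has to meet each of $N$ moving targets, in any order and in the least possible time. This is an \emph{optimal visiting} problem with time-dependent data, also known as the moving-target traveling salesman problem. Dynamic programming applies to visiting problems only after the state has been enlarged by a memory of the visits \citep{BB}. \citet{BFM} use a memory $p\in\{0,1\}^N$, allow the agent to discard a target by paying its distance, and characterize the value through a hierarchy of $2^N$ time-dependent stopping problems. They point out the difficulty caused by a large number of targets, and they ask about the removal of the relaxation. We study both issues as $N\to\infty$.

For targets at rest the asymptotic picture is classical. Any $N$ points of the unit cube can be visited in time $O(N^{1-1/d})$ \citep{Few}. For independent points with density $\rho$, the time is asymptotic to a constant times $N^{1-1/d}\int\rho^{1-1/d}$ \citep{BHH}. For general driftless dynamics, \citet{AGK} give bounds that match up to constants. Targets with a common velocity reduce to targets at rest \citep{HN,BSBH}. For targets with unrelated motions there is a large algorithmic literature, from \citet{HRZ} to \citet{Bhat}, but we know of no limit theorem. The classical proof divides space into cells and concatenates their tours. It does not apply here, because a tour of moving targets cannot be postponed and each target crosses many cells while the agent is at work.

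In the present paper we prove the limit theorem for independent targets on the torus that are slower than the agent and satisfy the mixing and regularity hypotheses (H1)--(H3) below. No rate of mixing is needed. Theorem~\ref{thm:main} covers the exact and the relaxed problem, and shows that the removal of the relaxation commutes with $N\to\infty$. When the dynamics and the velocity law are symmetric and do not depend on the position, the factor $\int\rho^{1-1/d}$ is replaced by $(\max\rho)^{-1/d}$ (Theorem~\ref{thm:mode}). We then turn to feedback controls, for which the optimal cost depends, to leading order, only on the number of targets left. Theorem~\ref{thm:fb} gives its limit and shows that knowing the whole future saves at most a factor $e^{1/d}$. Theorem~\ref{thm:gap} shows that the saving is real for an isotropic agent and slow targets.

The main idea is to view the tour as a random covering problem, in which each target couples a few distant time windows. We compare two such problems by the interpolation method of spin glass theory \citep{GT,FL}, in the zero-temperature form of \citet{BGT}. To keep the agent from meeting the same target too often, we randomize its motion at all dyadic scales. This device is inspired by the unpredictable paths of \citet{BPP} and \citet{HM}.

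\section{The optimal visiting problem with moving targets}

Let $d\ge2$ and $\T=\R^d/\Z^d$. Curves are lifted to $\R^d$ when convenient, and $B_r$ is the closed ball of radius $r$ centered at the origin. The agent obeys
\[
y'(s)=f(y(s),\alpha(s)),\qquad y(0)=x_0,
\]
where $\alpha$ is measurable with values in a compact set $A$. The function $f:\T\times A\to\R^d$ is continuous, and Lipschitz in $x$ uniformly in $a$. Each set $f(x,A)$ is convex and contains $B_1$. We put $S=\max|f|$, and call the agent \emph{isotropic} if $f(x,A)=B_1$ for all $x$. Every $1$-Lipschitz curve is a trajectory. The trajectories on a bounded interval form a compact set, so the maxima below are attained and measurable.

The targets are $v$-Lipschitz curves $z_1,\dots,z_N:\R\to\T$, with $v<1$. For $0<\kappa\le\infty$ we set, with $\infty\cdot0=0$,
\[
V_N^\kappa=\inf_{\alpha,\,T\ge0}\Big(T+\kappa\sum_{j=1}^N\min_{0\le s\le T}|y(s)-z_j(s)|\Big).
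\]
Thus $V_N^\infty$ is the minimum time needed to touch all the targets. For finite $\kappa$ we obtain the switching problem of \citet{BFM} at $p=(0,\dots,0)$, with unit running cost, no discount, free final time, and cost $\kappa|x-z_j(s)|$ for discarding target $j$ at time $s$.

The targets are independent copies of a process $z$ with the following properties.
\begin{itemize}
\item[(H1)] The process is stationary and absolutely regular. The latter means that the total variation distance $\mix(\tau)$ between the joint law of $(z|_{(-\infty,0]},z|_{[\tau,\infty)})$ and the product of its marginals tends to $0$ as $\tau\to\infty$.
\item[(H2)] The law of $(z(0),z'(0))$ is $\mu_x(dw)\,dx$, where the finite measures $\mu_x$ depend continuously on $x\in\T$ in total variation.
\item[(H3)] For every $\zeta>0$, uniformly in $x$ as $r\to0$,
\[
\P\Big(|z(0)-x|\le r,\ \max_{0\le s\le r}|z(s)-z(0)-sz'(0)|>\zeta r\Big)=o(r^d).
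\]
\end{itemize}
By stationarity and Fubini's theorem, $z$ is almost surely differentiable at any given time. We write $\omega$ for the modulus of continuity in (H2), $\rho(x)=\mu_x(\R^d)$ for the spatial density, and $\bar\rho=\max\rho$.

Hypothesis (H3) holds if the acceleration is bounded, or if the velocity is piecewise constant and jumps at a bounded rate. The basic example of (H1)--(H3) is the random flight, whose velocity is redrawn uniformly on $\partial B_v$ at the times of a Poisson process. Its modification by \citet{BVD} produces any smooth positive $\rho$, with the same velocity law.

A \emph{feedback} is a trajectory adapted to the past of the targets and to an independent random seed. We denote by $F_N$ the infimum, over feedbacks, of the expected time needed to touch all the targets.

We use two standard facts. First, a function $X$ of $N$ independent variables that changes by at most $1$ with each of them satisfies $\E e^{s(X-\E X)}\le e^{Ns^2/8}$ for all real $s$ \citep{McD}. Hence $X/N-\E X/N\to0$ almost surely as $N\to\infty$, and any $m$ such functions satisfy
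\begin{equation}\label{eq:max}
\E\max_{k\le m}X_k\le\max_{k\le m}\E X_k+\sqrt{(N/2)\log m}.
\end{equation}
Second, fix $s$ and $\tau$. By the coupling lemma of \citet{Ber}, there are independent copies $z_j^*$ of $z|_{[s+\tau,\infty)}$, independent of the seed and of the past up to time $s$, such that $z_j^*=z_j$ on $[s+\tau,\infty)$ with probability at least $1-\mix(\tau)$. We always take $\tau=N^{1/4}$. Then $\tau=o(N^{1-1/d})$, and on average only $o(N)$ targets differ from their copies.

\subsection{A priori bounds: the order of growth}

The first result extends the bound of \citet{Few} to moving targets. It does not use (H1)--(H3).

\begin{proposition}\label{prop:few}
There is a feedback which, for any fixed $v$-Lipschitz curves $z_1,\dots,z_N$ and any initial state, touches all the targets in expected time at most $C_0N^{1-1/d}$. Here $C_0=C_d/(1-v)$ and $C_d$ depends only on $d$. In particular, $V_N^\kappa\le C_0N^{1-1/d}$.
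\end{proposition}

\begin{proof}
The agent works in rounds. During a round it considers only the $n$ targets that were unvisited at its beginning. Put $k=\lfloor n^{1/d}\rfloor$ and $r_0=1$. For $1\le i\le k$ put $r_i=n^{-1/d}m_i^{2/3}\le1$, where $m_i$ is the largest power of two dividing $i$.

At step $i=0,\dots,k$ we divide $\T$ into $\lceil1/r_i\rceil^d$ equal cubes. The agent chooses a target $J_i$ uniformly among those now in its own cube, pursues it at unit speed, and then stays with it. The step lasts exactly $\sqrt d\,r_i/(1-v)$, which is enough. Since $\sum_{i\ge1}r_i\le\sum_{j\ge0}2^{-j/3}<5$, a round lasts at most $6\sqrt d/(1-v)$.

The instants of the steps are deterministic. Hence $(J_i)$ is a Markov chain with uniform marginals and doubly stochastic transition matrices. Given $i<i'$, choose $l\in(i,i']$ with $m_l>(i'-i)/2$, and let $n_l$ be the number of targets in the cube used at step $l$. Conditionally on $J_0,\dots,J_{l-1}$, all the atoms of the law of $J_l$ are at most $1/n_l$. Doubly stochastic matrices preserve this bound, so
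\[
\P(J_{i'}=J_i)\le\E\frac1{n_l}\le\frac{\lceil1/r_l\rceil^d}{n}\le2^{d+2}(i'-i)^{-4/3}.
\]
The expected number of pairs with $J_i=J_{i'}$ is therefore $O(k)$. By the Cauchy--Schwarz and Jensen inequalities, the round visits on average at least $c_dn^{1/d}$ distinct targets, with $c_d>0$. By concavity it lowers $n^{1-1/d}$ by at least $c_d/2$ on average. The expected number of rounds is then at most $2N^{1-1/d}/c_d$.
\end{proof}

From now on $\e=N^{-1/d}$, so that $\e N=N^{1-1/d}$. Let $\varphi_h(r)=(1-r/h)_+$ for $h>0$, and $\varphi_0=\mathbf 1_{\{0\}}$. We define
\[
W_N(t,h)=\frac1N\max_y\sum_{j=1}^N\varphi_h\Big(\e^{-1}\min_{0\le s\le t\e N}|y(s)-z_j(s)|\Big),
\]
where $y$ ranges over the trajectories with any initial state. Thus $W_N(t,0)$ is the largest fraction of the targets that can be touched in time $t\e N$. We write $\overline w(t,h)$ and $\underline w(t,h)$ for the upper and lower limits of $\E W_N(t,h)$.

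\begin{proposition}\label{prop:first}
Let $\Theta=d!\,|B_1|\,\bar\rho\,S^d$. Then $\overline w(t,0)\le(e/d)\Theta^{1/d}t$ and, almost surely,
\[
\liminf_{N\to\infty}\frac{V_N^\infty}{N^{1-1/d}}\ge\frac de\Big(\frac e\Theta\Big)^{1/d}.
\]
\end{proposition}

\begin{proof}
We may allow all the velocities in $B_S$. Since the agent can follow any target, an ordered list of $k+1$ targets is best visited by starting on the first and intercepting each of the others as early as possible. Let $\tau_1,\dots,\tau_k$ be the durations of the legs. If $\tau_i\le s$, then at time $s$ after the departure the new target is within $Ss$ of the point of departure. Given the previous targets, this has probability at most $\bar\rho|B_1|(Ss)^d$. So the conditional mean of $e^{-\lambda\tau_i}$ is at most $\Theta\lambda^{-d}$. Taking $\lambda=dk/(t\e N)$, we get
\[
\P(\tau_1+\dots+\tau_k\le t\e N)\le\Big(\frac\Theta N\Big(\frac{etN}{dk}\Big)^d\Big)^k.
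\]
The first claim follows by summing over at most $N^{k+1}$ lists. For the second, sum over the $N!=(N/e)^Ne^{o(N)}$ complete lists and use the Borel--Cantelli lemma.
\end{proof}

\subsection{A family of local problems}

Here we describe what the agent sees during a time of order $\e$. Fix $t>0$, an integer $L\ge1$, and a multiple $M\ge dL$ of $L$. The letter $C$ denotes constants that depend only on $d,S,\bar\rho,t$.

A \emph{window} is a sequence $g=(g_0,\dots,g_{M/L})$ in $L\Z^d$ with $g_0=0$ and $|g_{k+1}-g_k|\le(S+d)L$. Its last term is denoted by $g_*$. A \emph{line} is a pair $l=(u,w)\in\R^d\times B_v$, and we write $l(s)=u+(M+s)w$. With $C_1=S+d+4$, let
\[
\Gamma(g)=\{l:\ |l(kL)-g_k|\le C_1L\ \text{for some }k\}.
\]
This set is contained in $B_{2C_1M}\times B_v$. For each $w$, its section has volume at most $CML^{d-1}$.

A \emph{list} is a sequence of windows $g^1,\dots,g^n$, each with a \emph{score} $\sigma_i$. The score is a Borel function of a finite family of lines of $\Gamma_i=\Gamma(g^i)$. It vanishes on the empty family, and adding a line raises it by an amount in $[0,1]$. Let $X$ be the disjoint union of the $\Gamma_i$. For a finite family $\cH$ of finite subsets of $X$, we define
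\[
G(\cH)=\max_E\sum_{i=1}^n\sigma_i(E\cap\Gamma_i),
\]
where $E$ is formed by picking at most one element from each member of $\cH$.

\begin{lemma}\label{lem:comp}
Let $\Pi,\Pi'$ be Poisson processes of finite subsets of $X$, with finite intensities $\lambda,\lambda'$. Suppose that, for some $\eta\ge0$ and all Borel sets $U\subset X$,
\[
\lambda\{H:H\cap U\ne\emptyset\}\le\lambda'\{H:H\cap U\ne\emptyset\}+\eta.
\]
Then $\E G(\Pi)\le\E G(\Pi')+\eta$.
\end{lemma}

\begin{proof}
Let $\Pi_s$ have intensity $(1-s)\lambda+s\lambda'$. Differentiating the Poisson series term by term gives
\[
\frac d{ds}\E G(\Pi_s)=\E\int\big(G(\Pi_s+H)-G(\Pi_s)\big)\,(\lambda'-\lambda)(dH),
\]
where $\Pi_s+H$ is the family with the extra member $H$. Let $U_r$ be the set of $x\in X$ with $G(\Pi_s+\{x\})>G(\Pi_s)+r$. At most one element of $H$ is picked, so the integrand equals $\int_0^1\mathbf 1\{H\cap U_r\ne\emptyset\}\,dr$. Hence the derivative is at least $-\eta$.
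\end{proof}

A list is \emph{placed} by choosing anchors $a_i\in\T$ and instants $t_i$ with $t_{i+1}\ge t_i+\e$. We only use lists with $n\le CN/M$. The terms $o(1)$ refer to $N\to\infty$ with the other parameters fixed, and are uniform over placed lists. A target $z$ determines the lines
\[
l_i(z)=\big(\e^{-1}(z(t_i-\e M)-a_i),\ z'(t_i-\e M)\big),
\]
where we take the shortest representative of the difference. Its \emph{trace} $H(z)\subset X$ consists of those $l_i(z)$ that belong to $\Gamma_i$. We put
\[
\cG=\E G\big(H(z_1),\dots,H(z_N)\big),\qquad\iota(U)=\E\,\#(H(z)\cap U).
\]
Replacing the number of targets by a Poisson variable of mean $N$ changes $\cG$ by at most $\sqrt N$. On $\Gamma_i$ we have $N\iota=\mu_{a_i+\e u}(dw)\,du$. Therefore, for every $x\in\T$,
\begin{equation}\label{eq:tv}
\|N\iota-\mu_x(dw)\,du\|_{TV(\Gamma_i)}\le CM^d\,\omega(|a_i-x|+2C_1M\e).
\end{equation}
Taking $x=a_i$ we obtain, for large $N$,
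\begin{equation}\label{eq:one}
\P(l_i(z)\in\Gamma_i)\le CML^{d-1}/N.
\end{equation}

A target is \emph{near} window $i$ if the first component of $l_i(z)$ lies in $B_{2C_1M}$. Fix $K\ge1$ and $\zeta\in(0,1]$. The window is \emph{crowded} if more than $K$ targets are near it. A window and a target near it form an \emph{exceptional pair} if the window is crowded, or if $|z(t_i+\e s)-a_i-\e\,l_i(z)(s)|>\zeta\e$ for some $s\in[0,M]$. The number of targets near a window is binomial with mean at most $CM^d$. Together with (H3), this gives
\begin{equation}\label{eq:exc}
\E\,\#\{\text{exceptional pairs}\}\le n\big(CM^{2d}/K+o(1)\big).
\end{equation}

Given an integer $B$, divide the list into $B$ consecutive groups of at most $\lceil n/B\rceil$ windows. Let $D_B$ be the sum of $\P(l_i(z)\in\Gamma_i,\ l_j(z)\in\Gamma_j)$ over the pairs $i<j$ in a common group.

\begin{lemma}\label{lem:mix}
For fixed $B$, uniformly in the Borel set $U\subset X$,
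\[
1-e^{-\iota(U)}-D_B-o(1)\le\P(H(z)\cap U\ne\emptyset)\le1-e^{-\iota(U)}+o(1).
\]
\end{lemma}

\begin{proof}
Delete the first $\lceil N^{3/4}\rceil$ windows of each group. By \eqref{eq:one}, this changes both the probability and $\iota(U)$ by $o(1)$. Let $E_b$ be the event that the trace meets $U$ in what is left of group $b$, and let $u_b$ be the corresponding part of $\iota(U)$. The groups are now separated by times at least $\e N^{3/4}\ge N^{1/4}$. By (H1), the probability that no $E_b$ occurs is $\prod_b(1-\P(E_b))+o(1)$.Bonferroni's inequality gives $\sum_b\P(E_b)\ge\sum_bu_b-D_B$, and the lower bound follows. For the upper bound, note that $\P(E_b)\le u_b\le CL^{d-1}/B$. For large $B$ the product is then at least
\[
e^{-\sum u_b}-\sum_bu_b^2\ge e^{-\iota(U)}-CL^{2d-2}/B.
\]
The claimed upper bound does not involve $B$, so we may let $B\to\infty$.
\end{proof}

The hypotheses give no control on $D_B$. The agent can obtain it by moving the anchors a little.

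\begin{lemma}\label{lem:shift}
Let $0<\delta<1$ and let $N$ be large. There are numbers $e_i\ge0$, depending only on $i,M,\delta,N$, with $\sum_{i\le n}e_i\le10nM^{3/4}$ and the following property. For every placed list and every $B$, the anchors can be replaced by $a_i+\e R_i$, where $\e|R_i|\le\delta$ and $|R_{i+1}-R_i|\le e_i$, so that
\[
D_B\le CL^{2d-2}\Big(\frac{nM}N\,M^{-1/2}+\Big(\frac{nM}N\Big)^2\frac1{\delta^dB}\Big).
\]
\end{lemma}

\begin{proof}
Let $r_k=M^{3/4}2^{2k/3}$, and let $k_*$ be the largest $k$ with $\e r_k\le\delta/3$. With $Y_{k,m}$ independent and uniform in $B_1$, put
\[
R_i=\sum_{k=0}^{k_*}r_kY_{k,\lfloor(i-1)/2^k\rfloor},\qquad e_i=\sum_{k\le k_*,\ 2^k\mid i}2r_k.
\]
The bounds on $R_i$ and $e_i$ follow by summing geometric series.

For $i<j$, take the largest $k\le k_*$ with $2^k\le j-i$. The variable of level $k$ in $R_j$ does not occur in $R_i$. Given $z$ and all the other variables, the event $l_j(z)\in\Gamma_j$ has probability at most
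\[
CML^{d-1}r_k^{-d}\le CML^{d-1}\big(M^{-3/2}(j-i)^{-4/3}+\delta^{-d}N^{-1}\big).
\]
Multiply by \eqref{eq:one} and sum over the pairs in a common group. This proves the estimate for the mean of $D_B$, and hence for some choice of the $Y_{k,m}$.
\end{proof}

\subsection{Comparison of two numbers of targets}

Let $N_1$ be large and $\e_1=N_1^{-1/d}$. A \emph{route} is a list of $n=\lceil tN_1/M\rceil$ windows, placed for $N_1$ targets, with instants $(i-1)\e_1M$ and with anchors that satisfy $x_{i+1}=x_i+\e_1g^i_*$.

We \emph{replay} a route for $N=q^dN_1$ targets, where $q$ is an integer and $\e=\e_1/q$. A \emph{lap} consists of $q$ copies of the first window, then $q$ copies of the second, and so on, with the same scores. The copies of window $i$ are anchored at $x_i+k\e g^i_*$, $0\le k<q$. The replay consists of $J$ laps.

Given durations $b_i\ge0$, we allot the time $\e(b_i+2dL+2+e_m)$ to a copy of window $i$ that stands at position $m$ of the replay. We also insert a pause of length $\sqrt d$ before each lap. This fixes the instants. Finally we shift the anchors by Lemma~\ref{lem:shift}. For large $N_1$, the copies of window $i$ are anchored within $2\delta$ of $x_i$. The whole replay lasts at most
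\begin{equation}\label{eq:time}
\frac J{q^{d-1}}\,\e N\Big(\frac1{N_1}\sum_ib_i+CLM^{-1/4}+\sqrt d\,N_1^{1/d-1}\Big).
\end{equation}

The schedule allows the following operations. In a copy anchored at $a$, the agent starts anywhere within $\e dL$ of $a$, works for a time $\e(b_i+1)$, and ends within $\e(dL+1)$ of $a+\e g^i_*$. It then goes to the next anchor. It uses the last $\e dL$ units of time to reach the next starting point.

\begin{proposition}\label{prop:transfer}
Fix $L,M,\delta$. Let a route have value $\cG$, and let $\cG'$ be the value of its replay with $q^{d-1}$ laps, shifted with $B=\lceil\delta^{-d}M^{1/2}\rceil$. Then, whatever the scores,
\[
\liminf_{q\to\infty}\frac{\cG'}N\ge\frac{\cG}{N_1}-CL^{2d-2}M^{-1/2}-CM^d\omega(3\delta)-o(1)\qquad\text{as }N_1\to\infty.
\]
This remains true if the route and the replay use different processes that satisfy \textup{(H1)--(H3)} with the same $\mu$.
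\end{proposition}

\begin{proof}
The ground set of the replay consists of $Q=q^d$ copies of $X$. On each copy put an independent Poisson process of intensity $N_1\Law(H)$, where $H$ is the trace in the route. Let $\Pi$ be their union. Then $\E G(\Pi)\ge Q(\cG-\sqrt{N_1})$. Let $\Pi'$ have intensity $N\Law(H')$, where $H'$ is the trace in the replay.

Consider a set $U$, with parts $U_1,\dots,U_Q$ in the copies. Applying \eqref{eq:tv} at both scales, with $x=x_i$, gives
\begin{equation}\label{eq:dom}
\frac1Q\sum_{k=1}^Q\iota(U_k)\le\iota'(U)+CM^d\omega(3\delta).
\end{equation}
By Lemma~\ref{lem:mix} and the concavity of $1-e^{-r}$,
\begin{align*}
\frac1Q\sum_k\P(H\cap U_k\ne\emptyset)
&\le1-\exp\Big(-\frac1Q\sum_k\iota(U_k)\Big)+o(1)\\
&\le\P(H'\cap U\ne\emptyset)+D_B+CM^d\omega(3\delta)+o(1).
\end{align*}
Here $D_B$ refers to the replay, and $D_B\le CL^{2d-2}M^{-1/2}$ by Lemma~\ref{lem:shift}. Multiply by $N=QN_1$ and apply Lemma~\ref{lem:comp}.
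\end{proof}

Within one window, close passages can be turned into exact visits.

\begin{lemma}\label{lem:touch}
There is $h_0\in(0,1]$, depending only on $K$ and on an upper bound for $v$ smaller than $1$, with the following property. Given a trajectory and at most $K$ targets, the agent can touch all those that pass within $3h_0\e$ of the trajectory, by inserting round trips of total duration at most $\e$. It needs no knowledge of the future of the targets.
\end{lemma}

\begin{proof}
Take the targets in the order in which they first come within $3h_0\e$ of the original trajectory. On reaching the corresponding point, the agent pursues the target, returns to that point, and resumes its control. It is behind the original schedule, so it already knows where to do this. The accumulated delays satisfy $\tau_0=0$ and
\[
\tau_{k+1}\le\tau_k+\frac{2(3h_0\e+v\tau_k)}{1-v}.
\]
Hence $\tau_K\le\e$ for small $h_0$.
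\end{proof}

\begin{proposition}\label{prop:key}
Let $t,\eta>0$. Then
\begin{itemize}
\item[$(i)$] $\underline w(t+\eta,h)\ge\overline w(t,h)-\eta$ for every $h>0$;
\item[$(ii)$] $\underline w(t+\eta,0)\ge\overline w(t,h)-\eta$ for some $h>0$, and hence for all smaller $h\ge0$.
\end{itemize}
The two sides may refer to different processes that satisfy \textup{(H1)--(H3)} with the same $\mu$.
\end{proposition}

\begin{proof}
We choose $L$, $M$, $K$, $\zeta$, $\delta$, in this order. In case $(i)$ we require $L\ge h$. In case $(ii)$ we take $h=h_0$ from Lemma~\ref{lem:touch} once $K$ is chosen. We require $\zeta\le\min(h,1)$ and $3\delta M\Lip(f)\le\zeta$, and that each of
\begin{equation}\label{eq:errors}
CL^{-1/2},\qquad CL^{2d-2}M^{-1/4},\qquad CM^{2d}/K,\qquad2\zeta/h,\qquad CM^d\omega(3\delta)
\end{equation}
be at most $\eta/10$. Last, we take a large $N_1$ with $\E W_{N_1}(t,h)\ge\overline w(t,h)-\eta/10$.

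\emph{From trajectories to a route.} Sample a trajectory on $[0,nM\e_1]$ at the multiples of $L\e_1$, and round each sample to a nearest point of $L\e_1\Z^d$. The rounded samples define the anchors and the windows of a route. The first sample has at most $CN_1$ possible values and each later one at most $C$. So there are at most $\exp(CN_1/L)$ routes. By \eqref{eq:max}, we can fix one route so that restricting the maximum in $W_{N_1}(t,h)$ to its trajectories lowers the mean by at most $CL^{-1/2}$.

A \emph{plan} for window $i$ is a curve $\xi:[0,M]\to\R^d$ with $\xi'\in f(x_i,A)$ and $|\xi(kL)-g^i_k|\le dL$ for all $k$. We use the scores
\[
\sigma_i(E)=\max_\xi\sum_{l\in E}\varphi_h\Big(\min_{0\le s\le M}|\xi(s)-l(s)|\Big).
\]
Consider a trajectory of the route during window $i$, rescaled around $x_i$. Freezing the dynamics at $x_i$, with the same control and starting point, gives a plan within $\zeta$ of it for large $N_1$. Suppose that a target passes at rescaled distance $r<h$ during this window. Then the target is near the window. Unless the pair is exceptional, its line passes within $r+2\zeta$ of the plan, and so belongs to $\Gamma_i$. Picking for each target the window of its closest passage, and using \eqref{eq:exc}, we get
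\begin{equation}\label{eq:route}
\cG/N_1\ge\overline w(t,h)-4\eta/10-o(1).
\end{equation}

\emph{From the replay to a trajectory.} Replay the route with $b_i=M$ and $q^{d-1}$ laps. By \eqref{eq:time} this takes at most $(t+\eta/2)\e N$. By Proposition~\ref{prop:transfer}, $\cG'/N\ge\overline w(t,h)-7\eta/10$ for large $q$.

Take picks and plans that realize $G$ in the replay. In a copy of window $i$ anchored at $a$, start from $a+\e\xi(0)$ and use the control of the plan $\xi$. The agent stays within $3\delta$ of $x_i$, so its rescaled trajectory is within $\zeta$ of $\xi$. Apart from exceptional pairs, a picked line at distance $r$ from the plan gives a target that passes within $(r+2\zeta)\e$ of the agent. The schedule allows us to join these pieces, which proves $(i)$ along $N=q^dN_1$.

In case $(ii)$, consider the picked targets with positive reward that do not form an exceptional pair with their window. There are at most $K$ in each window, and they pass within $3h_0\e$ of the agent. Lemma~\ref{lem:touch} touches them within the allotted time.

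For general $N$, take $q=\lfloor(N/N_1)^{1/d}\rfloor$ and ignore the $o(N)$ extra targets.
\end{proof}

By stationarity, $\E W_N(t+\eta,0)\le\E W_N(t,0)+\E W_N(\eta,0)$. Propositions~\ref{prop:first} and~\ref{prop:key}$(ii)$ then show that
\[
\Phi(t)=\lim_{N\to\infty}\E W_N(t,0)
\]
exists for every $t$, and is nondecreasing and Lipschitz, with $\Phi(0)=0$.

\subsection{The limit of the value functions}

\begin{theorem}\label{thm:main}
Assume \textup{(H1)--(H3)}. For every $0<\kappa\le\infty$ there is $\beta_\kappa\in(0,\infty)$ such that
\[
\lim_{N\to\infty}\frac{V_N^\kappa}{N^{1-1/d}}=\beta_\kappa\qquad\text{almost surely and in }L^1.
\]
The constant depends only on $\kappa$, $f$ and $\mu$. Moreover,
\[
\lim_{\kappa\to\infty}\beta_\kappa=\beta_\infty\ge\frac de\Big(\frac e\Theta\Big)^{1/d}.
\]
\end{theorem}

\begin{proof}
First let the initial state be free. For $\Lambda>0$ and $h\ge0$, put
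\[
P_N(\Lambda,h)=\inf_{t>0}\big(t+\Lambda(1-W_N(t,h))\big),\qquad
P(\Lambda,h)=\inf_{t>0}\big(t+\Lambda(1-\overline w(t,h))\big).
\]
By Proposition~\ref{prop:few}, both are at most $C_0$, and only $t\le C_0$ matters. We have $W_N-\E W_N\to0$ almost surely, and $W_N$ is monotone in $t$. A finite grid of values of $t$ therefore gives $\liminf P_N\ge P$, while Proposition~\ref{prop:key} gives $\limsup P_N\le P$. Proposition~\ref{prop:key}$(ii)$, applied on a finite grid, also shows that $P(\Lambda,h)\to P(\Lambda,0)$ as $h\to0$.

For $h=\Lambda/\kappa$ we have $\Lambda(1-\varphi_h(r))=\min(\kappa r,\Lambda)$, including the case $\kappa=\infty$. Thus $\e NP_N(\Lambda,\Lambda/\kappa)$ is the value of the problem in which each penalty is capped at $\Lambda\e$. Along a nearly optimal trajectory, at most $2C_0N/\Lambda$ targets reach the cap. The agent can touch them afterwards by Proposition~\ref{prop:few}. Hence
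\[
P_N(\Lambda,\Lambda/\kappa)\le\frac{V_N^\kappa}{\e N}\le P_N(\Lambda,\Lambda/\kappa)+C_0\Big(\frac{2C_0}\Lambda\Big)^{1-1/d}.
\]
Letting $N\to\infty$ and then $\Lambda\to\infty$ proves almost sure convergence to $\beta_\kappa=\lim_\Lambda P(\Lambda,\Lambda/\kappa)$. Convergence in $L^1$ follows by boundedness.

The limit in $\Lambda$ is uniform in $\kappa$, so $\beta_\kappa\to\beta_\infty$. The lower bound is Proposition~\ref{prop:first}. As a function of $\kappa$, $\beta_\kappa$ is concave and nonnegative with a positive limit, so it is positive. By the last sentence of Proposition~\ref{prop:key}, $P$ depends on the process only through $\mu$.

Finally, the value from $x_0$ is at least the value with free initial state. It is at most $\sqrt d$ plus the free value for the targets $z_j(\sqrt d+\cdot)$, which have the same law.
\end{proof}

For an isotropic agent and uniform density in dimension two, the lower bound is $\sqrt{2/(\pi e)}>0.483$, whatever the velocity law. The next result determines the dependence on the density. Its proof shows that a nearly optimal agent can spend almost all its time where the density is largest.

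\begin{theorem}\label{thm:mode}
Assume \textup{(H1)--(H3)}. Suppose that $f(x,A)=F$ and $\mu_x=\rho(x)\nu$ for all $x$, where the set $F$ and the probability $\nu$ are symmetric about the origin. Then
\[
\beta_\kappa=\beta_\kappa(F,\nu)\,(\max\rho)^{-1/d},
\]
where $\beta_\kappa(F,\nu)$ depends only on $\kappa$, $F$ and $\nu$.
\end{theorem}

\begin{proof}
Take two such processes with the same $\nu$. For each of them use the unit $\e=(\bar\rho N)^{-1/d}$, with its own $\bar\rho$, in all the previous definitions. This changes only the constants, and now $V_N^\kappa/(\e N)\to\beta_\kappa\bar\rho^{1/d}$. It suffices to prove Proposition~\ref{prop:key} with the first process on the right and the second on the left, since their roles can be exchanged.

In a route for the first process, $N_1\iota\le\nu(dw)\,du$ on every window. Let $x^*$ be a maximum point of the second density. For anchors within $2\delta$ of $x^*$, the measure $N\iota'$ is within $CM^d\omega(3\delta)$ of $\nu(dw)\,du$ on every window.

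Take $q$ even, and replace the laps by $q^d$ consecutive copies of each window. They are alternately $g^i$, anchored at $x^*$, and $-g^i$, anchored at $x^*+\e g^i_*$. Each copy ends at the anchor of the next. We schedule and shift them as before. The reflection $l\mapsto-l$ identifies $\Gamma(-g^i)$ with $\Gamma(g^i)$, and it preserves both the scores and $\nu(dw)\,du$. Therefore \eqref{eq:dom} holds, and so does Proposition~\ref{prop:transfer}. The velocity set does not depend on the position, so the plans can be followed near $x^*$. The rest of the proof of Proposition~\ref{prop:key} is unchanged.
\end{proof}

\subsection{Feedback controls: the value of foresight}

Let $\beta=\beta_\infty$, and note that $\Phi(\beta)=1$ by continuity. We define the \emph{collection rate}
\[
c=\sup_{t>0}\frac{\Phi(t)}t,\qquad\text{so that}\quad\frac1\beta\le c\le\frac ed\,\Theta^{1/d}.
\]
A related constant for points at rest is studied by \citet{AK}. The next lemma, with $\theta=1$, shows that feedbacks attain this rate over short periods. We write $\psi(\theta)=1-\theta+\theta\log\theta$.

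\begin{lemma}\label{lem:short}
Let $0<\theta\le1$ and $t,\eta>0$. There are $\Delta_0>0$ and $K$ with the following property. For $0<\Delta\le\Delta_0$ and any initial state, some feedback of duration at most $\Delta\e N$, using no observation made before its start, touches at least $Z$ out of $\lfloor\theta N\rfloor$ targets, where
\[
\E Z\ge\Delta N\Big(\frac{\Phi(t)-\psi(\theta)}t-\eta\Big)-o(N),
\]
uniformly in $\Delta$. Replacing one target by any other $v$-Lipschitz curve changes $Z$ by at most $2K$.
\end{lemma}

\begin{proof}
Choose the parameters and the route as in Proposition~\ref{prop:key}$(ii)$, with a small $\eta'$ in place of $\eta$. Let $r_i$ be the mean of $\sigma_i$ on a Poisson process of lines of intensity $\theta N_1\iota$ in $\Gamma_i$.

For all $r\ge0$ we have the tangent line inequality $1-e^{-r}\le\psi(\theta)+\theta r$. By Lemma~\ref{lem:mix},
\[
N_1\P(H\cap U\ne\emptyset)\le\theta N_1\iota(U)+N_1(\psi(\theta)+o(1)).
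\]
We apply Lemma~\ref{lem:comp}, taking for $\Pi'$ the process of singletons of intensity $\theta N_1\iota$. Since $\E G(\Pi')=\sum_ir_i$, it follows from \eqref{eq:route} that
\[
\frac1{N_1}\sum_ir_i\ge\Phi(t)-\psi(\theta)-\eta'.
\]

As before we may assume $N=q^dN_1$. Replay $J=\lfloor\Delta q^{d-1}/(t+\eta')\rfloor$ laps, shifted with $B=1$. This takes at most $\Delta\e N$ and uses at most $\Delta N/M$ windows. Retain each target only in the first window in which its line belongs to the trace.

In each window the agent follows a plan that maximizes the score of the retained lines. This is a feedback, because the lines are known a time $\e M\ge\e dL$ in advance. If at most $K$ lines are retained, the agent uses Lemma~\ref{lem:touch} to touch those of their targets that pass within $3h_0\e$. Let $Z$ count these visits. Each window contributes at most $K$, and replacing a target affects at most two windows.

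Now consider the sum of the scores of all the lines, retained or not. It exceeds $Z$ by at most the number of lines that are not retained plus the number of exceptional pairs. By \eqref{eq:tv}, a copy of window $i$ has mean score at least $r_i-CM^d\omega(3\delta)-o(1)$. The expected number of lines that are not retained is at most
\[
ND_1\le CL^{2d-2}(\Delta M^{-1/2}+\Delta^2\delta^{-d})N.
\]
Take $\Delta_0=\delta^dM^{-1/2}$. By \eqref{eq:exc} and \eqref{eq:errors}, we obtain
\[
\E Z\ge Jq\sum_ir_i-C\eta'\Delta N-o(N),
\]
which gives the claim for small $\eta'$.
\end{proof}

\begin{theorem}\label{thm:fb}
Assume \textup{(H1)--(H3)}. Then
\[
\lim_{N\to\infty}\frac{F_N}{N^{1-1/d}}=\fb:=\frac d{(d-1)c},\qquad\text{and}\qquad\beta\le\fb\le e^{1/d}\beta.
\]
\end{theorem}

\begin{proof}
For a feedback, let $m(s)$ be the fraction of the targets that are unvisited at time $s\e N$.

\emph{Lower bound.} Fix $s\ge0$ and $\Delta>0$, and introduce the copies $z_j^*$ at time $s\e N$. Only $o(N)$ targets can be touched in the next $\tau$ units of time, by Proposition~\ref{prop:first}. Only $o(N)$ targets differ from their copies. Given the past, the copies of the $n=m(s)N$ unvisited targets are independent and stationary. In time $\Delta\e N$, no trajectory touches more than
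\[
n\,\Phi\big(\Delta(N/n)^{1-1/d}\big)+o(N)\le c\Delta\,m(s)^{1/d}N+o(N)
\]
of them. These estimates hold in probability. The last is uniform in $n$, because it is trivial for $n=o(N)$ and the convergence to $\Phi$ is locally uniform. Thus, uniformly over feedbacks,
\[
m(s+\Delta)\ge m(s)-c\Delta\,m(s)^{1/d}-o(1)\qquad\text{in probability}.
\]

The function $\Psi(m)=\fb m^{1-1/d}$ has derivative $1/(cm^{1/d})$. Given $m_*,\eta>0$, take $\Delta$ small. Then, with probability tending to one, $\Psi(m)$ falls by at most $(1+\eta)\Delta$ in each step of length $\Delta$ that starts with $m\ge m_*$. We sum over a bounded number of steps and let $m_*,\eta\to0$. The completion time $T$ of the feedback then satisfies
\begin{equation}\label{eq:dpp}
\frac T{\e N}\ge s+\fb\,m(s)^{1-1/d}-o(1)\qquad\text{in probability, on }\{m(s)>0\}.
\end{equation}
The case $s=0$ is the lower bound.

\emph{Upper bound.} Fix small $m_*,\eta>0$, and choose $t$ with $\Phi(t)/t\ge c-\eta$. Take $\Delta_0$ from Lemma~\ref{lem:short} with $\theta=1$, and let $\Delta=\Delta_0m_*^{1-1/d}$. The agent uses rounds of length $\tau+\Delta\e N$. Let $m_k$ be the unvisited fraction at the start of round $k$. If $m_k\ge m_*$, the agent waits for a time $\tau$. It then applies the lemma to the $m_kN$ unvisited targets, with $\Delta m_k^{1/d-1}$ in place of $\Delta$.

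Replacing these targets by their copies changes $Z$ by $o(N)$ on average. Therefore
\[
\E\big[m_k^{-1/d}(m_k-m_{k+1});\ m_k\ge m_*\big]\ge(c-2\eta)\Delta\,\P(m_k\ge m_*)-o(1).
\]
On the other hand,
\[
\sum_km_k^{-1/d}(m_k-m_{k+1})\le\int_0^1m^{-1/d}\,dm=\frac d{d-1}.
\]
Stop when $m_k<m_*$, or after $\lceil1/(\eta\Delta)\rceil$ rounds. The expected time spent, divided by $\e N$, is at most $d/((d-1)(c-2\eta))+o(1)$. By Markov's inequality, all the rounds are used with probability $O(\eta)$. The feedback of Proposition~\ref{prop:few} then completes the visit in expected time at most $C_0(m_*^{1-1/d}+O(\eta))\e N$. Let $m_*,\eta\to0$.

\emph{Comparison of the constants.} Since $F_N\ge\E V_N^\infty$, we have $\beta\le\fb$. Out of $\lfloor\theta N\rfloor$ targets, any control of duration $\Delta\e N$ touches on average at most
\[
\theta N\Phi(\Delta\theta^{1/d-1})+o(N)\le c\Delta\theta^{1/d}N+o(N).
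\]
Comparing with Lemma~\ref{lem:short}, we find
\[
\Phi(t)\le\psi(\theta)+c\,t\,\theta^{1/d}\qquad\text{for all }t>0,\ 0<\theta\le1.
\]
At $t=\beta$ this reads $c\beta\ge\theta^{1-1/d}(1-\log\theta)$. The choice $\theta=e^{-1/(d-1)}$ gives $c\beta\ge e^{-1/d}d/(d-1)$.
\end{proof}

\subsection{Slow targets: the two constants differ}

Slow targets allow the agent to exchange time saved in one part of the tour for detours in another part.

\begin{lemma}\label{lem:elastic}
Let the agent be isotropic, and let $t,\gamma>0$. There is $v_0=v_0(d,\bar\rho,t,\gamma)>0$ such that the following holds for $v\le v_0$ and $0\le\lambda\le t$. Suppose that, with probability tending to one, there are a trajectory $y$ on $[0,t\e N]$, a set $I$ of $N-o(N)$ targets, and instants $s_j$ such that
\[
r_j:=|y(s_j)-z_j(s_j)|\le\e\quad(j\in I),\qquad\length(y)+2\sum_{j\in I}r_j\le\lambda\e N.
\]
Then $\beta\le\lambda+\gamma$.
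\end{lemma}

\begin{proof}
Assume $v\le1/2$, and work with $N_1$ targets. Classify the data by the route of $y$ and by integers $b_1,\dots,b_n$. Here $b_i$ is the part of $\e_1^{-1}(\length(y)+2\sum r_j)$ that falls in window $i$, rounded up. Since $\sum b_i\le\lambda N_1+n$, there are at most $\exp(CN_1\log M/M)$ choices for these integers.

For each route and each vector $(b_i)$, consider the largest $\#I$ that is possible with costs at most $b_i$. It changes by at most one with each target. By \eqref{eq:max}, for some fixed class its mean is at least
\[
N_1\big(1-CL^{-1/2}-C(\log M/M)^{1/2}-o(1)\big).
\]

Put $b_i'=\min(b_i,M+2K)+1$. Let $\sigma_i(E)$ be the largest number of lines $(u,w)\in E$ whose points $u$ lie on one curve of length at most $b_i'$ from $B_{dL}$ to $g^i_*+B_{dL}$.

Consider an uncrowded window of the route. The targets of $I$ with $s_j$ in this window have their lines in $\Gamma_i$. They stay within rescaled distance $2vM$ of their points $u$. Adding round trips from $y$ to these points gives a curve of length at most $b_i'$, provided that $4vMK\le1$. So $\#I$ is at most $G$ plus the number of exceptional pairs.

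Replay the route with durations $b_i'$ and $q^{d-1}$ laps, and follow the optimal curves at unit speed. While the agent follows a curve, each picked target stays within $v(2M+2K+1)\e$ of its point. If this is at most $3h_0\e$, Lemma~\ref{lem:touch} touches all the picked targets of the uncrowded windows.

Now let $\eta>0$. Choose $L,M,K$ depending only on $d,\bar\rho,t,\eta$, and then $v_0$ to meet the two conditions above. Choose $\delta$ and $N_1$ last, depending on the process. By Proposition~\ref{prop:transfer}, \eqref{eq:exc} and \eqref{eq:time}, the agent touches on average at least $(1-\eta)N$ targets in time $(\lambda+\eta)\e N$. Proposition~\ref{prop:few} and Jensen's inequality give $\beta\le\lambda+\eta+2C_d\eta^{1-1/d}$. It remains to take $\eta$ small in terms of $\gamma$ and $d$.
\end{proof}

\begin{theorem}\label{thm:gap}
Assume \textup{(H1)--(H3)} and let the agent be isotropic. There are $v_0,\gamma>0$, depending only on $d$ and $\bar\rho$, such that $\beta\le\fb-\gamma$ whenever $v\le v_0$.
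\end{theorem}

\begin{proof}
Assume $v\le1/2$ and put $t=4C_d+1$. Choose $t_1\le\beta\le2C_d$ with $\Phi(t_1)=1/2$. Every feedback has $m(t_1)\ge1/2-o(1)$ in probability, so \eqref{eq:dpp} gives
\begin{equation}\label{eq:two}
\fb\ge t_1+2^{1/d-1}\fb\ge t_1+2^{1/d-1}\beta=:\lambda_0.
\end{equation}

Consider a tour in two phases. The first touches as many targets as possible in time $t_1\e N$. After a pause of length $\tau$, the second optimally visits the copies $z_j^*$ of the remaining targets. With probability tending to one, this tour lasts $(\lambda_0+o(1))\e N$ and touches $N-o(N)$ of the true targets. We shorten it by moving some visits from the first phase to the second.

\emph{Many visits of the first phase require a detour.} Let $k=3\lfloor N/7\rfloor$, and let $P_1,\dots,P_k$ be the lifted points at which the first $k$ distinct targets are touched. Divide them into consecutive disjoint triples. Call a triple $(P,P',P'')$ \emph{flat} if
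\[
|P'-P|+|P''-P'|-|P''-P|\le\delta_0\e.
\]
We claim that there is $\delta_0\in(0,1)$, depending only on $d$ and $\bar\rho$, such that for $v\le\delta_0$ at most half of the triples are flat, with probability tending to one.

Round the instants of the visits down to multiples $n_i\e$ of $\e$. There are at most $C^N$ such sequences. Let $\e Q_i$ be the position of the $i$th target at time $n_i\e$. Then $|Q_i-P_i/\e|\le v$ and
\[
|Q_i-Q_{i-1}|\le r_i:=n_i-n_{i-1}+3.
\]
Since $\sum r_i\le CN$, we have $\prod|B_{r_i}|\le C^N$. For a large constant $R$, at least three quarters of the triples have both internal radii at most $R$. If such a triple is flat, its two increments lie in
\[
\{(a,b)\in B_R^2:\ |a|+|b|-|a+b|\le7\delta_0\}.
\]
The volume $\varpi(\delta_0)$ of this set tends to $0$ with $\delta_0$, because $d\ge2$.

For fixed labels and fixed $(n_i)$, the points $Q_i$ are independent on the rescaled torus, with densities at most $\bar\rho/N$. We sum over at most $N^k$ sequences of labels, over $(n_i)$, and over the choice of the flat triples. The probability that more than half of the triples are flat is then at most $NC^N\varpi(\delta_0)^{k/12}$, which proves the claim.

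We call \emph{removable} the middle targets of the triples that are not flat. With probability tending to one there are at least $N/15$ of them.

\emph{The second phase passes close to many removable targets.} For a curve $y$ on the time interval of length $t\e N$ that follows the pause, let $\pi_r(y)$ be the probability that an independent copy of $z$ passes within $r\e$ of $y$. Put $r=\delta_0/4$. The $1$-Lipschitz curves on this interval have an $r\e/2$-net, for the uniform distance, with at most $e^{CN/r}$ elements.

If an element $y'$ of the net has $\pi_{r/2}(y')\le c_0$, the probability that at least $N/3$ of the $z_j^*$ pass within $r\e/2$ of it is at most $2^Nc_0^{N/3}$. Choose $c_0>0$ so small that the union bound over the net tends to zero. With probability tending to one, every trajectory that touches at least $N/3$ copies then has $\pi_r\ge c_0$. This applies to the second phase, extended by a constant curve.

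The copies of the removable targets are independent of the past and of the second phase. Hence, with probability tending to one, at least $c_0N/16$ removable targets pass within $r\e$ of the extended second phase.

For each of them, replace the part of the first phase inside its triple by a uniform straight motion. This saves a length at least $\delta_0\e$ and leaves the other visits unchanged. The passage in the second phase costs at most $2r\e=\delta_0\e/2$ in Lemma~\ref{lem:elastic}. The hypothesis of that lemma therefore holds with $\lambda=\lambda_0-2\gamma$, where $\gamma=c_0\delta_0/100$. For small $v$ we get $\beta\le\lambda_0-\gamma$, and \eqref{eq:two} concludes the proof.
\end{proof}

\section{Conclusion}

Under (H1)--(H3), the exact visiting problem, its hybrid relaxation and its feedback version all have deterministic limits at the scale $N^{1-1/d}$. For feedbacks, the memory $p\in\{0,1\}^N$ enters the limit only through the unvisited fraction $m$, with optimal evolution $m'=-c\,m^{1/d}$. When the trajectories are known in advance, this description gives the optimal time within a factor $e^{1/d}$. It is not exact for an isotropic agent and slow targets.

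Some questions remain open. We have not computed $\beta$ or $c$, and we do not know whether $\beta<\fb$ at every speed. Targets with constant random velocities violate (H1), and targets that bounce on a wall where their density is positive violate (H3). For independent targets with bounded density, the proofs of Propositions~\ref{prop:few} and~\ref{prop:first} still give the order $N^{1-1/d}$ for $V_N^\infty$ in both cases, but we have not proved that a limit exists.

\end{document}
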